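\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\usepackage{hyperref}

\title{A simple snake for valued constraint satisfaction parameterized by treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local search can be slow even on sparse constraint graphs.
Kaznatcheev showed that a Boolean valued constraint satisfaction problem (VCSP) on $n$ variables, with treedepth $d$ and constraints of arity $d$, can force every ascent from some initial assignment to take at least $\frac{9}{64d}2^d \cdot n$ steps.
The hard part of that proof is a cited theorem on long induced paths (snakes) in the hypercube.
I give a short proof that relies on no outside result, covers all $n \geq d \geq 1$, and raises $\frac{9}{64}$ to $\frac{3}{16}$.
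The snake comes from a Gray code and one formula for four extra bits, with no recursive colouring and no table of paths.
\end{abstract}

\section{Introduction}

Kaznatcheev and Volgering~\cite{pw3} showed that Boolean valued constraint satisfaction problems (VCSPs) of pathwidth three can have initial assignments from which all ascents are exponentially long.
For treedepth, Kaznatcheev~\cite[Proposition~1]{td} gave a bound that is explicit in the parameter: there is a Boolean VCSP on $n$ variables of treedepth $d$ in which all ascents from $0^n$ take at least $\frac{9}{64d}2^d \cdot n$ steps.
That proof places a snake (an induced path in the hypercube) on each of $n/d$ blocks of $d$ variables, and cites Wojciechowski~\cite{W89} for a snake of length $\frac{9}{64}2^d$.
A later bound for vertex cover number~\cite[Example~6]{vc} rests on the same citation.

There is no way around the snake.
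A shortest ascent from a given assignment is always an induced path, since a chord would be an uphill shortcut.
So the case $n = d$ already implies that the $d$-cube has a snake of length at least $\frac{9}{64}2^d$.
To simplify the whole proof, one has to simplify the construction of snakes that fill a constant fraction of the cube.

The first such snakes were built by Evdokimov~\cite{E69}.
Besides Wojciechowski's, there are constructions by Abbott and Katchalski~\cite{AK88,AK91}, who reached the fraction $\frac{77}{256}$, and by Taylor~\cite{T26}, who recently reached $\frac{17}{48}$ for $d \geq 21$.
The closest to mine is Evdokimov's layer construction~\cite{E14}, for which I follow the account in~\cite[Section~4 and Appendix~B]{T26}.
It cuts the cube into copies of a fixed smaller cube, visits these layers in Gray code order, and alternates between two families of paths.
It then needs two ingredients.
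One is a five-colouring of a conflict graph, which decides where to cross between layers.
This goes back to Glagolev and Evdokimov~\cite{GE70}, and is proved in~\cite{T26} by an induction that permutes the colours and maintains two boundary palettes.
The other is a system of twenty paths with prescribed intersections, which Taylor finds by computer search to get a large constant.

I keep the layers, the Gray code and the alternation, and replace both ingredients.
With a sixth colour, the colouring becomes a formula that is checked by one congruence modulo $3$ and one modulo $4$.
The resulting eight crossing points (six colours at even crossings, and two more points at odd ones) fit exactly between two opposite squares of the $4$-cube.
Those two squares then do the job of all the paths.
The resulting fraction of $\frac{3}{16}$ is below the records for snakes, but above the $\frac{9}{64}$ that is needed.

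Section~\ref{sec:all} gives the full proof.
Kaznatcheev~\cite{td} also has a second construction, in which \emph{some} ascent is superpolynomial at loglog treedepth.
Cohen et al.~\cite{star} have superseded it with an exponential ascent at treedepth three, but for completeness Section~\ref{sec:some} recovers it by padding a familiar kind of chain.

\section{Background}

A \textbf{Boolean VCSP} on $n$ variables is a finite set of constraints $C_S : \{0,1\}^S \to \mathbb{Z}$, each with a \textbf{scope} $S \subseteq [n]$ and \textbf{arity} $|S|$.
It is \textbf{binary} if all arities are at most two.
The \textbf{fitness} of $x \in \{0,1\}^n$ is $f(x) = \sum_S C_S(x[S])$, where $x[S]$ is the restriction of $x$ to $S$.
Two strings are \textbf{adjacent} if they differ in exactly one bit, and this makes $\{0,1\}^n$ into the \textbf{$n$-cube}.
A \textbf{local solution} is an assignment with no fitter neighbour.
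An \textbf{ascent} is a path in the cube along which fitness strictly increases and which ends at a local solution.
A \textbf{snake} is a path in the cube in which only consecutive vertices are adjacent.
The \textbf{length} of a path is its number of edges.

The \textbf{constraint graph} joins two variables when some scope contains both.
Its \textbf{treedepth} is the least height of a rooted forest on $[n]$ such that every edge of the graph joins an ancestor to a descendant.
Height counts vertices, so edgeless graphs have treedepth one, stars have treedepth two, and a clique on $d$ vertices has treedepth $d$.

\section{A simple snake makes all ascents long}
\label{sec:all}

\begin{proposition}
\label{prop:main}
For all $n \geq d \geq 1$, there is a Boolean VCSP on $n$ variables, with treedepth $d$ and constraints of arity $d$, in which every ascent from $0^n$ has length at least $\frac{3}{16d}2^d \cdot n$.
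\end{proposition}

Since $\frac{3}{16} > \frac{9}{64}$, this implies~\cite[Proposition~1]{td}.
I start with the snake.
The plan is to build a maze of rooms, each touching only the previous room and the next, and to take a shortest path through it.

\begin{lemma}
\label{lem:snake}
For every $d \geq 1$, the $d$-cube has a snake of length at least $\frac{3}{16}2^d$.
\end{lemma}

\begin{proof}
For $d \leq 4$, flip each bit once.
Otherwise, let $m = d - 4$ and $N = 2^m$, and view the $d$-cube as $\{0,1\}^m \times \{0,1\}^4$.

\smallskip\noindent\emph{Layers.}
Identify each integer $0 \leq i < N$ with its $m$ binary digits, and let $g(i) = i \oplus \lfloor i/2 \rfloor$ be the reflected Gray code.
The map $g$ is linear over $\mathbb{F}_2$ and sends $2^k - 1$ to the unit vector $2^{k-1}$ for $1 \leq k \leq m$.
So it is a bijection, and $g(i)$ is adjacent to $g(j)$ exactly when $j$ is $i$ with its last $k$ digits complemented, for some $k \geq 1$.
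In particular, $g(i)$ is adjacent to $g(i+1)$.
Whenever $i < j$ and $g(i)$ is adjacent to $g(j)$, we can write
\begin{equation}
i = a + r, \quad j = a + 2^k - 1 - r
\quad \text{with } k \geq 1, \; 2^k \mid a, \; 0 \leq r < 2^{k-1}.
\label{eq:gray}
\end{equation}

\smallskip\noindent\emph{Doors.}
For $t \geq 1$, let $b_t$ be $0$ or $1$ according to whether the largest odd divisor of $t$ is $1$ or $3$ modulo $4$ (this is the paperfolding sequence~\cite{DK70}).
Let $b_0 = 0$.
Define the \emph{door} $z_t \in \{0,1\}^4$ by
\[
z_t = \begin{cases}
010\,b_t & \text{if } t \text{ is odd}, \\
100\,b_t & \text{if } t \equiv 0 \pmod 6, \\
101\,b_t & \text{if } t \equiv 2 \pmod 6, \\
011\,b_t & \text{if } t \equiv 4 \pmod 6.
\end{cases}
\]
Doors whose indices have opposite parity are different.
So are doors in mirror positions:
\begin{equation}
z_{a+s} \neq z_{a + 2^k - s}
\quad \text{whenever } k \geq 1, \; 2^k \mid a, \; 0 \leq s < 2^{k-1}.
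\label{eq:mirror}
\end{equation}
Indeed, if $s = 0$ then the two indices are even and differ modulo $3$, so the three-bit prefixes differ.
Otherwise $s = 2^e q$ with $q$ odd and $e \leq k - 2$.
Then the largest odd divisors of the two indices are congruent to $q$ and $-q$ modulo $4$, so the last bits differ.

\smallskip\noindent\emph{Rooms.}
For $0 \leq i < N$, let $R_i$ consist of two doors and a square:
\[
R_i = \{z_i, z_{i+1}\} \cup
\begin{cases}
\{00\} \times \{0,1\}^2 & \text{if } i \text{ is even}, \\
\{11\} \times \{0,1\}^2 & \text{if } i \text{ is odd}.
\end{cases}
\]
Every door starts with $01$ or $10$, so it lies in neither square and has a neighbour in each.
Thus $R_i$ is connected.
Call $\{g(i)\} \times R_i$ \emph{room} $i$, and let $M$ be the subgraph of the $d$-cube induced by the union of the rooms.

An edge between rooms $i < j$ joins $(g(i),y)$ to $(g(j),y)$, where $i$ and $j$ are as in~\eqref{eq:gray} and $y \in R_i \cap R_j$.
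Since $i$ and $j$ have opposite parity, $y$ is a door of both rooms, and either $y = z_i = z_{j+1}$ or $y = z_{i+1} = z_j$.
The first case contradicts~\eqref{eq:mirror} with $s = r$.
The second contradicts~\eqref{eq:mirror} with $s = r + 1$, unless $r + 1 = 2^{k-1}$, which means that $j = i + 1$.
So the edges between rooms are exactly the $N - 1$ edges from $(g(i),z_{i+1})$ to $(g(i+1),z_{i+1})$.

\smallskip\noindent\emph{Length.}
It follows that $M$ is connected.
Take a shortest path in $M$ from $(g(0),z_0)$ to $(g(N-1),z_N)$.
As a shortest path in an induced subgraph, it is a snake.
It has to cross every room $i$ from door $z_i$ to door $z_{i+1}$.
For $i = 0,1,2,\ldots$, the Hamming distances between the three-bit prefixes of these two doors are $2,3,3,1,1,2$, repeating with period six.
Since $N \equiv 2$ or $4 \pmod 6$, the first $N$ distances sum to $2N + 1$.
Adding the $N - 1$ edges between rooms gives a length of at least $3N = \frac{3}{16}2^d$.
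\end{proof}

If $d$ divides $n$, we could now finish with disjoint blocks as in~\cite{td}.
To cover every $n$, I let the blocks share all but one of their variables.
This is a version of the idea in~\cite[Example~6]{vc} of making a snake wait for an independent set of variables to flip.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $s^0, \ldots, s^L$ be the snake from Lemma~\ref{lem:snake}.
By the symmetries of the cube, assume that $s^0 = 0^d$ and that the last bit is flipped most often, say $F \geq L/d$ times.
Set $C(s^t) = t$, and set $C = -nL$ off the snake.
Use the VCSP with fitness
\[
f(x) = \sum_{j=d}^{n} C(x_1, \ldots, x_{d-1}, x_j).
\]
Its constraint graph contains a clique on $d$ vertices, and has no edges left once the $d - 1$ shared variables are deleted.
So its treedepth is $d$.

Call $(x_1, \ldots, x_{d-1}, x_j)$ the $j$th \emph{view} of $x$.
If any view is off the snake, then $f(x) < 0 = f(0^n)$.
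So an ascent from $0^n$ keeps all views on the snake.
Suppose that the earliest view on the snake is the $j$th, and that it equals $s^t$ with $t < L$.
If the step from $s^t$ to $s^{t+1}$ flips the last bit, then flipping $x_j$ increases fitness.
If not, then all views equal $s^t$: a different view would be a later vertex of the snake that differs from $s^t$ in just the last bit, but the only later neighbour of $s^t$ is $s^{t+1}$.
In this case, one flip of a shared variable moves all views to $s^{t+1}$ and increases fitness.

Thus the ascent ends only when all views are at $s^L$.
The snake has no chords, so each view must have crossed each of its edges.
This takes at least $L - F$ flips of the shared variables and at least $F$ flips of each of $x_d, \ldots, x_n$.
The length of the ascent is therefore at least
\[
L + (n - d)F \;\geq\; \frac{n}{d}L \;\geq\; \frac{3}{16d}2^d \cdot n. \qedhere
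\]
\end{proof}

Taking $d = \lceil (\log_2 n)^2 \rceil$ for large $n$ gives polylog treedepth, with all ascents from $0^n$ of length at least $\frac{3}{16}n^{\log_2 n}$.
As in~\cite{td}, this is superpolynomial in the number of variables, not in the size of the constraint tables.

The same VCSP also gives the vertex cover bound of~\cite{vc}.
For $d \geq 5$, the three prefix bits in Lemma~\ref{lem:snake} flip more than $2N$ times in total, so $F \geq 2^d/24$.
For $d \leq 4$, this holds because $F = 1$.
The constraint graph has vertex cover number $k = d - 1$, and every ascent from $0^n$ has length at least $(n - k)F \geq \frac{1}{12}2^k(n - k)$.
The constant in~\cite[Example~6]{vc} is $\frac{9}{128}$.

\section{Padding makes some ascent long at loglog treedepth}
\label{sec:some}

For a single long ascent, no snake is needed.
It is enough to put a chain of doubling gadgets, in the style of~\cite{MT10,repCP}, on a few of the variables.

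\begin{proposition}
For all sufficiently large $n$, there is a binary Boolean VCSP on $n$ variables with treedepth $O(\log\log n)$ and an ascent of length at least $n^{\log_2 n}$.
\end{proposition}

\begin{proof}
Let $m = \lceil (\log_2 n)^2 \rceil$.
Name $3m + 1$ of the variables $x_0, \ldots, x_m$ and $u_1, v_1, \ldots, u_m, v_m$, leave the others unconstrained, and set
\[
f = x_m + \sum_{k=1}^{m} 13^k \Big( 3(2x_k - 1)(u_k + v_k) + x_{k-1}(2u_k - 2v_k - 1) \Big).
\]
Deleting the middle $x_k$ cuts the chain in half, so the treedepth is $O(\log m)$.
Flipping $u_k$ or $v_k$ to agree with $x_k$ gains at least $(3 - 2)13^k$.
Flipping $x_{k-1}$ to $1$ when $(u_k,v_k) = (1,0)$, or to $0$ when $u_k = v_k$, gains at least $13^k - 12 \cdot 13^{k-1}$.
So all of these flips are uphill.

Suppose that $x_k$ has just flipped, that $u_k = v_k \neq x_k$, and that all variables of lower index are zero.
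\emph{Respond} as follows.
Flip one of $u_k, v_k$ to reach $(1,0)$, flip $x_{k-1}$ to $1$, and respond to that flip.
Then flip the other of $u_k, v_k$, flip $x_{k-1}$ to $0$, and respond again.
A flip of $x_0$ needs no response.
By induction on $k$, the response is uphill, flips $x_0$ exactly $2^k$ times for $k \geq 1$, and ends with $u_k = v_k = x_k$ and all variables of lower index back at zero.
Starting from $0^n$, flip $x_m$, respond, and then continue uphill to a local solution.
This ascent has length at least $2^m \geq n^{\log_2 n}$.
\end{proof}

\section{Conclusion}

The difficulty in the treedepth lower bound of~\cite{td} lies in finding a snake of constant density, and two squares with eight doors are enough to provide one.
The constraint that follows this snake still has arity $d$.
It would be interesting to know how close constraints of bounded arity can come to Proposition~\ref{prop:main} when $n$ is close to $d$.

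\end{document}
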